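# Max-Min SINR Beamforming With Many Power Constraints—The Round Complexity of Uplink-Downlink Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uplink-downlink duality solves beamforming problems that have a single weighted-sum power constraint. With $J$ constraints, a coordinator must search for the right weights. This paper determines how many rounds the search takes when the coordinator learns about the channels only from single-constraint subproblems, solved to a small inverse-polynomial tolerance. With $Q$ subproblems per round, the worst-case number of rounds needed to find the max-min SINR within any fixed factor is $1+(J/\log 2Q)^{1/3}$, up to factors polynomial in $\log J$. The lower bound applies to randomized coordinators and holds already for per-base-station constraints. A deterministic price update attains it. We also show that a channel-independent family of subproblems must be exponentially large in $J$ if its smallest value is to approximate the optimum, which disproves a published decoupling theorem. Finally, we prove that the minimum weighted power is compatible with the logarithmic barrier for all channels. Hence accuracy $\varepsilon$ takes $O(\sqrt J\log^2(J/\varepsilon))$ rounds of $J+1$ subproblems.**

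***Index Terms*—Beamforming, coordinated multipoint, oracle complexity, uplink-downlink duality.**

## I. Introduction

Base stations in a coordinated downlink have separate power budgets, while the fast fixed-point algorithms for beamforming handle only one [2]–[4]. The usual remedy is to assign a price to each of the $J$ constraints, add the priced constraints, solve the resulting problem in the dual uplink, and revise the prices. This scheme is used for per-antenna constraints [5], multicell networks [6], covariance constraints [7], [8] and cell-free networks [9]. Every revision of the prices costs a round of network-wide coordination.

Cai, Quek, Tan and Low [1] studied when this search can be avoided. For fixed beamformers, they showed that the max-min signal-to-interference-plus-noise ratio (SINR) is the smallest of $J$ single-constraint optima, so one parallel round is enough. Their Theorem 4 asserts the same for optimized beamformers. They also gave a subgradient price update, without a rate, and asked how much performance is lost when coordination is limited.

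The closest quantitative results concern least squares. Lawson's reweighting method [10] is a price update for $\ell_\infty$ regression. The width reduction of Christiano *et al.* [11] led to the bound $O(J^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log J)$ of Ene and Vladu [12]. Ball-oracle acceleration [13] gives a similar rate, which Manoj and Patel [14] extended to groups of residuals. The lower bounds in [13], [15] and [16] concern ball, proximal and linear-optimization oracles, and do not cover the subproblems used here.

The main contribution of this paper is the trade-off between the number of rounds $T$ and the number of subproblems per round $Q$. At fixed accuracy and small inverse-polynomial solver tolerance, it is

$$T^3\log 2Q\;\approx\;J$$

up to factors polynomial in $\log J$. Thus randomization and polynomially many parallel subproblems save only polylogarithmic factors. As a consequence of the same construction, Theorem 4 of [1] is false and cannot be repaired with any subexponential fixed family of subproblems.

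The second contribution is a geometrically convergent price update whose rate does not depend on the channels or on the number of users. It rests on a third-derivative inequality that we obtain by unrolling the uplink fixed-point iteration.

Section II defines the model. Section III gives the lower bounds, Section IV the algorithms, and Section V the remaining questions. Proofs are in the Appendix.

We use the following notation.

- $(\cdot)^\dagger$ is the conjugate transpose, $\circ$ is the entrywise product, and $[a]_+=\max\{a,0\}$.
- Inequalities and quotients of vectors are entrywise.
- $c$ and $C$ are positive absolute constants that may change between statements.

## II. System Model

There are $L$ streams with fixed receive filters. Stream $l$ has transmit beamformer $\mathbf x_l$, which includes its power. A *design* is a tuple $\mathbf x=(\mathbf x_1,\dots,\mathbf x_L)$. With effective channels $\mathbf h_{li}$, where $\mathbf h_{ll}\ne\mathbf 0$, and noise powers $n_l>0$,

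$$\mathsf{SINR}_l(\mathbf x)=\frac{|\mathbf h_{ll}^\dagger\mathbf x_l|^2}{\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf x_i|^2+n_l}.$$

The *level* of $\mathbf x$ is $\min_l\mathsf{SINR}_l(\mathbf x)/\beta_l$, where $\beta_l>0$ are priorities. The *load* on constraint $j\in\{1,\dots,J\}$, with $J\ge2$, is

$$f_j(\mathbf x)=\sum_l\mathbf x_l^\dagger\mathbf W_{jl}\mathbf x_l,\qquad \mathbf W_{jl}\succeq0,\qquad\sum_j\mathbf W_{jl}\succ0 .$$

The model of [1] is the case $\mathbf W_{jl}=(w_{jl}/\bar P_j)\mathbf I$. We study the max-min SINR and the power margin of an achievable target $\tau>0$:

$$\mathcal S=\max\{\operatorname{level}(\mathbf x):f_j(\mathbf x)\le1\ \forall j\},\qquad \alpha(\tau)=\min\{\max_jf_j(\mathbf x):\operatorname{level}(\mathbf x)\ge\tau\}.$$

For prices $\boldsymbol\theta>\mathbf 0$, duality solves the *target* and *budget* subproblems

$$\varphi_\tau(\boldsymbol\theta)=\min\Big\{\sum_j\theta_jf_j(\mathbf x):\operatorname{level}(\mathbf x)\ge\tau\Big\},$$

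$$g(\boldsymbol\theta,P)=\max\Big\{\operatorname{level}(\mathbf x):\sum_j\theta_jf_j(\mathbf x)\le P\Big\}.$$

As in [1], we write $g(\boldsymbol\theta)=g(\boldsymbol\theta,\mathbf 1^\top\boldsymbol\theta)$. This is an upper bound on $\mathcal S$.

Two standard facts are used throughout.

- Dividing all powers by $a\ge1$ divides the level by at most $a$. Hence $\varphi_{a\tau}\ge a\varphi_\tau$.
- If phases are chosen so that $\mathbf h_{ll}^\dagger\mathbf x_l\ge0$, the designs of level at least $\tau$ form a closed convex set [4]. We always use these phases.

A *$\sigma$-solver*, with $0<\sigma\le1$, returns a feasible design for a subproblem whose objective is within a factor $1+\sigma$ of the optimum. It reports the design, its loads and its SINRs. If a target is unachievable at any power, it says so.

A *$(T,Q)$-coordinator* knows all the data except the channels. In each of $T$ rounds it submits at most $Q$ subproblems of either kind and then receives the answers. It may use randomness and unlimited computation. It *estimates a quantity within a factor $A$* if it outputs an interval $[a,Aa]$ that contains the quantity with probability at least $2/3$, for every network and every $\sigma$-solver.

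## III. Limits of Decoupling

### A. Lower Bound on the Number of Rounds

***Theorem 1:*** Let $A\ge1$, $\ell=1+\lceil17\ln(6/\sigma)\rceil$ and $D=\lceil8\ln(10QT\ell)\rceil$. If

$$J>4\lceil A\rceil(T\ell)^3D,$$

then no $(T,Q)$-coordinator estimates $\alpha(1)$ within a factor $A$, or $\mathcal S$ within a factor $\sqrt A$. This holds already with one user per base station, equal priorities and per-base-station constraints. Consequently, either task requires

$$T\ge\frac{c}{\log(2/\sigma)}\left(\frac{J}{A\log(QJ)}\right)^{1/3}.\tag{1}$$

*Proof:* See Appendix A.

In the hard network, one base station has a large array, and the interference it causes behaves like a ladder of resistors. Prices act as conductances. The far end of the ladder determines the optimum, but it affects a subproblem appreciably only if the prices single out a hidden set of cells in almost every rung.

Hiding independent secrets in successive layers is a method from parallel complexity [17], [18]. Here a Birkhoff-type contraction [19] makes it work for arbitrary prices. The tolerance enters (1) only through its logarithm, so the bound remains polynomial in $J$ even for $\sigma=\exp(-J^{0.1})$.

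### B. Decoupling in a Single Round

The next result concerns exact subproblem values.

***Theorem 2:*** Let $A\ge1$, and let $\Theta$ be a finite set of positive price vectors. Suppose that $\min_{\boldsymbol\theta\in\Theta}g(\boldsymbol\theta)\le A\mathcal S$ for every network with $J$ per-base-station constraints. Then $|\Theta|\ge\frac1{40}\exp(cJ/A^2)$.

*Proof:* See Appendix B.

To compare with [1], replace each per-base-station constraint by $f_j+J^{-1}\sum_if_i\le2$. These constraints have strictly positive weights, and their joint optimum is at most $2\mathcal S$. Theorem 4 of [1] would then provide a set $\Theta$ of size $J$ with $A=2$, which is impossible for large $J$. By continuity, the failure persists under small perturbations of the channels.

The proof in [1, Appendix F] intersects the sets of levels achievable under each constraint separately. The gap is that different constraints may need different beamformers to reach the same level. The power control results of [1] are unaffected.

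## IV. Algorithms

### A. Attaining the Lower Bound

Algorithm 1 tests a target $\tau$. It uses the width reduction principle of [11], [12], with a safety margin that decreases as the price grows.

---

**Algorithm 1: Price update with look-ahead**

- Parameters: $\delta>0$ and integers $n,K\ge1$.
- Define $s(\theta)=\delta(\theta^{-3/4}-1)$ and $M=\max\{1,\delta\}(\delta n/8)^2$.
- Initialize $\boldsymbol\theta=\delta\mathbf 1$.

1. Obtain the answer $\mathbf x$ to the target subproblem at $\boldsymbol\theta$, and put $r_j=\sqrt{f_j(\mathbf x)}$. *Reject* if $\tau$ is unachievable or $\sum_j\theta_j(r_j^2-1)>0$.
2. If $n$ designs have been recorded, output $\bar{\mathbf x}=\sum_{k=1}^nk^3\mathbf x^{(k)}/\sum_{k=1}^nk^3$ and stop.
3. Put $d_j=[r_j-1+s(\theta_j)]_+$.
4. *Single step:* if some $j$ has $d_j>2$ and $\theta_jd_j^2>M$, double $\theta_j$ for the first such $j$ and go to 1.
5. *Full step:* otherwise record $\mathbf x$ as the next $\mathbf x^{(k)}$, set $\theta_j\leftarrow\theta_j(1+d_j)$ for all $j$, and go to 1.

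In each round, submit the current prices and all price vectors obtained from them by at most $K-1$ doublings.

---

A round contains at most $(J+1)^{K-1}$ subproblems. Unless the algorithm stops, the round executes a full step or $K$ single steps.

***Theorem 3:*** Let $0<\varepsilon\le J$, $\varepsilon_0=\min\{\varepsilon,1\}$, $\Lambda=\log(J/\varepsilon_0)$ and $K=1+\lfloor\log Q/\log(J+1)\rfloor$. Suppose that $\sigma\le(\varepsilon_0/J)^C$. Bisection with Algorithm 1 estimates $\mathcal S$, or $\alpha(\tau)$, within a factor $1+\varepsilon$ and returns a design of that accuracy. It is deterministic, submits at most $Q$ subproblems per round, and uses

$$O\left(\Lambda\Big(\frac{J}{\varepsilon K}\Big)^{1/3}+\frac{\Lambda^2}{\varepsilon_0}\right)$$

rounds.

*Proof:* See Appendix C.

Theorems 1 and 3 together give the main result.

***Corollary 1:*** Fix $A_0>1$, and let $\sigma=J^{-p}$ for a sufficiently large constant $p$ depending on $A_0$. For all $Q\ge1$ and $A_0\le A\le J$, the least number of rounds needed to estimate the power margin within a factor $A$ is

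$$1+\left(\frac{J}{A\log2Q}\right)^{1/3},$$

up to factors polynomial in $\log J$. For each fixed $A>1$, the same holds for the max-min SINR.

### B. Geometric Convergence

Fix an achievable target and write $\varphi=\varphi_\tau$. This function is concave, and its gradient is the vector of optimal loads.

***Theorem 4:*** The function $\varphi$ is analytic on $\boldsymbol\theta>\mathbf 0$. For real $\mathbf v$ and $\omega=\|\mathbf v/\boldsymbol\theta\|_\infty$,

$$|\mathrm D^2\varphi[\mathbf v,\mathbf v]|\le2\omega^2\varphi,\qquad|\mathrm D^3\varphi[\mathbf v,\mathbf v,\mathbf v]|\le3\omega\,|\mathrm D^2\varphi[\mathbf v,\mathbf v]|.\tag{2}$$

Hence $F_t(\boldsymbol\theta)=-t\varphi(\boldsymbol\theta)-\sum_j\ln\theta_j$ is standard self-concordant for every $t>0$.

*Proof:* See Appendix D.

The second inequality is a compatibility condition in the sense of Nesterov and Nemirovskii [20]. It allows their path-following method to be run on the $J$ prices alone.

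---

**Algorithm 2: Newton price update**

- Initialize $\boldsymbol\theta=\mathbf 1/J$. Let $\tilde\varphi$ be the reported weighted load there.
- Set $t=1/(10\tilde\varphi)$ and $t_1=8J/(\varepsilon\tilde\varphi)$.

1. Set $t\leftarrow\min\{(1+\frac1{10\sqrt J})t,\ t_1\}$.
2. Submit $\boldsymbol\theta$ and $\boldsymbol\theta+\sigma^{1/4}\theta_j\mathbf e_j$ for $j=1,\dots,J$. Estimate $\nabla\varphi$ by the loads and $\nabla^2\varphi$ by their difference quotients.
3. Take a Newton step for $F_t$ on $\{\mathbf 1^\top\boldsymbol\theta=1\}$ and go to 1.

Stop $\lceil C\log\log(4J/\varepsilon)\rceil$ rounds after $t$ reaches $t_1$, and return the answer at the final prices.

---

***Theorem 5:*** Let $0<\varepsilon\le1$, $Q=J+1$ and $\sigma\le(\varepsilon/J)^C$. In $O(\sqrt J\log(J/\varepsilon))$ rounds, Algorithm 2 returns a design of level at least $\tau$ whose loads are at most $(1+\varepsilon)\alpha(\tau)$. With bisection, it solves the max-min SINR problem within a factor $1+\varepsilon$ in $O(\sqrt J\log^2(J/\varepsilon))$ rounds.

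*Proof:* See Appendix E.

## V. Conclusion

With fixed beamformers, $J$ power constraints decouple in one round. With optimized beamformers and inverse-polynomial solver tolerance, price coordination needs about $J^{1/3}$ rounds at fixed accuracy in the worst case. Running $Q$ subproblems in parallel saves only about $(\log Q)^{1/3}$.

Three questions remain open. At high accuracy, our bounds on the exponent of $J$ are $1/3$ and $1/2$, and they do not meet. Theorem 1 uses a worst-case solver of positive tolerance and does not cover exact real-number answers. Finally, the hard network has one array whose size grows with $J$, so networks with boundedly many antennas per base station may be easier.

## Appendix

### A. Proof of Theorem 1

*The networks.* Let $k,D,R$ be positive integers with $4\mid R$. Put $n=Rk^2D$, and assume that $J>kn$. Index the cells by $0,\dots,J-1$, and call cell $0$ the *hub*. Divide cells $1,\dots,kn$ into $k$ *rungs* of $n$ cells each. In rung $i$, choose a secret set $S_i$ of $D$ cells.

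Let $\mathcal W_{\rm free}$ be the space of vectors $\mathbf y\in\mathbb C^{1+kn}$ for which there exist $z_0,\dots,z_k$ such that $y_0=z_0$ and, for $i=1,\dots,k$,

$$y_j=\frac{z_i}{\sqrt n}\quad(j\text{ in rung }i,\ j\notin S_i),\qquad\sum_{j\in S_i}y_j=\sqrt D\,(z_{i-1}-z_i).\tag{3}$$

Let $\mathcal W_{\rm gr}$ be the subspace on which $z_k=0$. These two spaces define the *free* and *grounded* networks. Write $\mathcal W$ for the space in use and $\boldsymbol\Pi$ for its orthogonal projector.

The hub has $1+kn$ antennas and budget $k+1$. Its channel to user $j\le kn$ is $\boldsymbol\Pi\mathbf e_j$, and its own user has noise $1$. Every other base station has one antenna, direct gain $1$ and budget $2/n$, and its user has noise $1/n$. All other channels vanish, and all priorities are $1$.

At target $\tau$, it suffices to consider hub beams $\sqrt\tau\,\mathbf y$ with $\mathbf y\in\mathcal W$ and $y_0=1$. Indeed, a component orthogonal to $\mathcal W$, or a larger scale, can only increase loads. The smallest loads for such a beam are

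$$f_0=\frac{\tau\|\mathbf y\|^2}{k+1},\qquad f_j=\frac{\tau+\tau^2n|y_j|^2}{2}\quad(j\ge1),\tag{4}$$

where $y_j=0$ for $j>kn$.

*The optimal values.* In the free network, take every $z_i=1$ and $y_j=0$ on the secret sets. Then (4) gives

$$\alpha_{\rm free}(1)\le1,\qquad\mathcal S_{\rm free}\ge1.\tag{5}$$

In the grounded network, the $kD$ secret entries sum to $\sqrt D$ by (3). One of them therefore satisfies $n|y_j|^2\ge R$, and so

$$\alpha_{\rm gr}(1)\ge\frac{1+R}2,\qquad\mathcal S_{\rm gr}<\sqrt{2/R}.\tag{6}$$

*The subproblems.* By (4), the weighted load is a nonnegative constant plus the energy

$$\sum_{j=1}^{kn}\vartheta_j|y_j|^2,\qquad\vartheta_j=\frac{\tau^2n}{2}\theta_j+\frac{\tau}{k+1}\theta_0 .$$

After minimizing over the secret entries, the energy becomes $\sum_i\big(a_i|z_{i-1}-z_i|^2+b_i|z_i|^2\big)$, where

$$a_i=\frac{D}{\sum_{j\in S_i}1/\vartheta_j},\qquad b_i=\frac1n\sum_{j\in\text{rung }i,\ j\notin S_i}\vartheta_j .$$

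Let $H_i$ consist of the $n/4$ cells of rung $i$ with the highest prices, with ties broken by index. Call the rung *closed* if $|S_i\cap H_i|\le D/2$. This property does not depend on $\tau$.

Suppose that rung $i$ is closed, and let $\vartheta_*=\min_{j\in H_i}\vartheta_j$. At least $D/2$ secret cells have $\vartheta_j\le\vartheta_*$, so $a_i\le2\vartheta_*$. At least $n/4-D/2\ge n/8$ other cells have $\vartheta_j\ge\vartheta_*$, so $b_i\ge\vartheta_*/8$. Hence

$$a_i\le16b_i.\tag{7}$$

For fixed prices and a uniformly random $S_i$, Hoeffding's inequality for sampling without replacement [21] gives

$$\Pr\{\text{rung }i\text{ is not closed}\}\le e^{-2D(1/4)^2}=e^{-D/8}.\tag{8}$$

*Contraction.* For $X\ge0$,

$$\min_z\big(a_i|1-z|^2+(b_i+X)|z|^2\big)=m_i(X):=\frac{a_i(b_i+X)}{a_i+b_i+X}.$$

For a depth $d\le k$, define

$$E_d^-=m_1(m_2(\cdots m_d(0))),\qquad E_d^+=m_1(m_2(\cdots m_d(\infty))).$$

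The value $E_d^-$ ignores all rungs after $d$, so it is a lower bound on the energy in both networks. The value $E_d^+$ is attained by the best vector with $z_d=0$ and all later entries zero. Call the corresponding design the *depth-$d$ design*. It is feasible in both networks and depends on the secrets only through $S_1,\dots,S_d$.

The logarithmic derivative of $m_i$ satisfies

$$0\le\frac{Xm_i'(X)}{m_i(X)}=\frac{a_iX}{(b_i+X)(a_i+b_i+X)}\le\frac{a_i}{a_i+b_i}.$$

Thus every $m_i$ is nonexpansive in $\ln X$. By (7), a closed rung contracts by $16/17$, and it also has $m_i(\infty)/m_i(0)=1+a_i/b_i\le17$. If rung $d$ is the $\ell$th closed rung, it follows that

$$\ln\frac{E_d^+}{E_d^-}\le\Big(\frac{16}{17}\Big)^{\ell-1}\ln17\le\frac\sigma2\le\ln(1+\sigma).\tag{9}$$

*The solver.* If fewer than $\ell$ rungs are closed, the solver returns an exact solution. Otherwise, let $d$ be the $\ell$th closed rung.

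For a target subproblem, it returns the depth-$d$ design. This is valid by (9).

For a budget subproblem, it returns the depth-$d$ design for the target $\hat\tau$ at which that design's weighted load equals $P$. Such a target exists by continuity. By (9), $\varphi_{(1+\sigma)\hat\tau}\ge(1+\sigma)\varphi_{\hat\tau}\ge P$. Hence $g(\boldsymbol\theta,P)\le(1+\sigma)\hat\tau$, and this answer is also valid.

*The coordinator.* Take $k=T\ell$ and $R=4\lceil A\rceil$, with $D$ as in the theorem. Choose the secret sets independently and uniformly, and fix the coordinator's random bits. Call round $t$ *good* if rungs $(t-1)\ell+1,\dots,t\ell$ are closed for every price vector submitted in that round.

If rounds $1,\dots,t-1$ are good, their answers are the same in both networks. These answers, and the event that those rounds are good, are determined by $S_1,\dots,S_{(t-1)\ell}$. The prices of round $t$ are then independent of the next $\ell$ secrets. By (8), all rounds are good except with probability $QT\ell e^{-D/8}\le1/10$.

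When all rounds are good, the coordinator outputs the same interval for both networks. By (5) and (6), the margins differ by a factor greater than $A$, and the max-min SINRs by a factor greater than $\sqrt A$. The interval is therefore wrong for at least one network. Averaged over the secrets and the two networks, the success probability is at most $0.55<2/3$.

Finally, (1) is immediate if $T\ell>J$. Otherwise it follows from $D=O(\log QJ)$. ∎

### B. Proof of Theorem 2

Use the construction of Appendix A with $\sigma=1$, $k=\ell=32$, $R=12\lceil A^2\rceil$ and $D=\lfloor(J-1)/(Rk^3)\rfloor$. It suffices to show that $|\Theta|\ge e^{D/8}/32$. This is trivial if $D=0$.

Suppose that the inequality fails. By (8), some choice of the secrets closes every rung for every $\boldsymbol\theta\in\Theta$. At $\tau=1$, (9) and (5) give

$$\varphi_{\rm gr}(\boldsymbol\theta)\le2\varphi_{\rm free}(\boldsymbol\theta)\le2\cdot\mathbf 1^\top\boldsymbol\theta .$$

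Halving all powers shows that $g(\boldsymbol\theta)\ge1/2$ in the grounded network. But (6) gives $A\mathcal S_{\rm gr}<1/\sqrt6$, a contradiction. ∎

### C. Proof of Theorem 3

For an answer at prices $\boldsymbol\theta$, write $E=\sum_j\theta_j(r_j^2-1)$. The first lemma adapts [12, Lemma 4.3] to convex sets and inexact answers.

***Lemma 1:*** Suppose that $E\le0$ and $\boldsymbol\theta'\ge\boldsymbol\theta$. Then any answer at $\boldsymbol\theta'$ satisfies

$$E'\ge E+\sum_j(\theta_j'-\theta_j)\Big(\frac{\theta_j}{\theta_j'}r_j^2-1\Big)-4\sqrt\sigma\,\mathbf 1^\top\boldsymbol\theta .\tag{10}$$

*Proof:* Write $\|\mathbf x\|_\theta^2=\sum_j\theta_jf_j(\mathbf x)$. Let $\mathbf x^*$ be the exact minimizer at $\boldsymbol\theta$, and put $r_j^*=\sqrt{f_j(\mathbf x^*)}$. Optimality over a convex set and the Cauchy-Schwarz inequality give $\sum_j\theta_jr_j^*r_j'\ge\sum_j\theta_jr_j^{*2}$. Combining this with $\theta_j'r_j'^2\ge2\theta_jr_j^*r_j'-\theta_j^2r_j^{*2}/\theta_j'$, we obtain

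$$\sum_j\theta_j'r_j'^2\ge\mathcal N(\mathbf x^*)^2,\qquad\mathcal N(\mathbf x)^2:=\sum_j\theta_j\Big(2-\frac{\theta_j}{\theta_j'}\Big)f_j(\mathbf x).$$

Here $\mathcal N$ is a norm, and $\mathcal N\le\sqrt2\|\cdot\|_\theta$. Optimality also gives

$$\|\mathbf x-\mathbf x^*\|_\theta^2\le\|\mathbf x\|_\theta^2-\|\mathbf x^*\|_\theta^2\le\sigma\mathbf 1^\top\boldsymbol\theta .$$

Therefore $\mathcal N(\mathbf x^*)^2\ge\mathcal N(\mathbf x)^2-4\sqrt\sigma\,\mathbf 1^\top\boldsymbol\theta$. Subtracting $\mathbf 1^\top\boldsymbol\theta'$ gives (10). ∎

***Lemma 2:*** Put $N=76J\delta/M$. Suppose that $n\delta\ge8\ln(40nJ)$ and $160nJ(n+N+1)\sqrt\sigma\le1$. Then Algorithm 1 stops within $n+N/K+2$ rounds. If it rejects, then $\tau$ is unachievable or $\alpha(\tau)>1/(1+\sigma)$. Otherwise $\bar{\mathbf x}$ has level at least $\tau$ and loads at most $(1+6\delta)^2$.

*Proof:* If $E>0$, then $(1+\sigma)\varphi_\tau(\boldsymbol\theta)>\mathbf 1^\top\boldsymbol\theta$. Since $\varphi_\tau(\boldsymbol\theta)\le\alpha(\tau)\mathbf 1^\top\boldsymbol\theta$, the claim about rejection follows.

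*Number of steps.* Prices never fall below $\delta$, so $s(\theta_j)\le\delta^{1/4}-\delta<1/2$.

In a single step, $r_j>d_j>2$. The sum in (10) is

$$\theta_j(r_j^2/2-1)\ge\theta_jd_j^2/4\ge\max\{M/4,\theta_j\}.$$

Call $\theta_jd_j^2/4$ the *gain* of this step.

In a full step, a coordinate with $d_j>0$ has $r_j=1+d_j-s(\theta_j)$. Since $r^2/(1+d)\ge2r-1-d$, this coordinate contributes at least $\theta_jd_j^2-2\theta_jd_js(\theta_j)$ to (10). If $d_j>2$ or $\theta_j\ge1$, the contribution is at least $\theta_jd_j^2/2$. In the remaining case $\theta_j'\le3$, and

$$2\theta_jd_js(\theta_j)\le2\delta d_j\theta_j^{1/4}\le\frac{4\delta}{3^{1/4}-1}\big(\theta_j'^{1/4}-\theta_j^{1/4}\big).$$

Over the whole run, these terms total at most $17\delta$ for each $j$. Call $\sum_j\theta_jd_j^2/2$ the gain of a full step.

Initially $E\ge-J\delta$. Consider any answer that is not rejected, and suppose that the error terms of (10) up to that point total at most $J\delta$. Then the gains total at most $19J\delta$, so there have been at most $N$ single steps.

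A full step raises $\theta_j$ by at most $\theta_j/(2n)+n\theta_jd_j^2/2$. A single step raises it by at most its gain. The current price therefore satisfies $\theta_j\le\delta+\theta_j/2+19nJ\delta$, which gives

$$\theta_j\le40nJ\delta.\tag{11}$$

After one more step, the error terms total at most $160(n+N+1)\sqrt\sigma\,nJ^2\delta\le J\delta$. By induction, these bounds hold at every answer that is not rejected. The bound on the number of rounds follows.

*Quality of the average.* Convexity gives $\operatorname{level}(\bar{\mathbf x})\ge\tau$. Fix a constraint, and let $\theta_k,r_k,d_k$ denote its values at the $k$th full step. Then

$$r_k\le1+\delta+d_k-\delta\theta_k^{-3/4}.\tag{12}$$

For $d_k\le2$ we have $d_k\le2\ln(1+d_k)$. By (11), these values of $d_k$ sum to at most $2\ln(40nJ)$.

Let $I=\{k:d_k>2\}$. Along $I$ the prices at least triple, and $d_k\le\sqrt{M/\theta_k}$. For each $i$, tripling gives $\sum_{k\in I,\,k\ge i}\theta_k^{-3/4}\le2\theta_i^{-3/4}$. Since $\sum_{i\le k}i^3\ge k^4/4$,

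$$\sum_{k\in I}k^3d_k-\delta\sum_{i=1}^ni^3\theta_i^{-3/4}\le\sum_{k\in I}k^3\Big(\sqrt{M/\theta_k}-\frac{\delta k}8\theta_k^{-3/4}\Big).\tag{13}$$

If $\delta\le1$, a term on the right is positive only when $k<n\theta_k^{1/4}$. It is therefore at most $\frac18\delta n^4\min\{\theta_k^{1/4},\theta_k^{-1/2}\}$. If $\delta>1$, it is at most $\frac18\delta n^4\sqrt{\delta/\theta_k}$. Because

$$(1-3^{-1/4})^{-1}+(1-3^{-1/2})^{-1}<8,$$

the right side of (13) is at most $\delta n^4$ in both cases.

The function $\sqrt{f_j}$ is a seminorm. Averaging (12) with weights $k^3$ thus gives

$$\sqrt{f_j(\bar{\mathbf x})}\le1+5\delta+\frac{8\ln(40nJ)}n\le1+6\delta.\qquad∎$$

*Completion of the proof.* Choose $\delta$ so that $B:=(1+6\delta)^2=1+\varepsilon/2$. Then $\delta\max\{1,\delta\}=\Theta(\varepsilon)$, and so $N=O(J/(\varepsilon n^2))$. Let $n$ be the least integer with $n\ge(J/(\varepsilon K))^{1/3}$ and $n\delta\ge8\ln(40nJ)$. For large $C$, Lemma 2 applies, and one test takes $O((J/(\varepsilon K))^{1/3}+\Lambda/\varepsilon_0)$ rounds.

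A test at $\tau$ either proves that $\mathcal S<(1+\sigma)\tau$, or yields the feasible design $\bar{\mathbf x}/\sqrt B$ of level at least $\tau/B$. For the margin, we run the test with the loads divided by a threshold $a$. It either proves that $\alpha(\tau)>a/(1+\sigma)$, or yields a design with loads at most $Ba$.

One subproblem with uniform prices brackets either optimum within a ratio $(1+\sigma)J$. For $\mathcal S$ we use the budget form and divide the returned powers by $J$. For the margin we use the target form.

A test that balances its two outcomes reduces a bracket of ratio $\rho$ to one of ratio $\sqrt{(1+\sigma)B\rho}$. Since $(1+\sigma)B\le1+5\varepsilon/8$, the ratio falls below $1+\varepsilon$ after $O(\Lambda)$ tests. ∎

### D. Proof of Theorem 4

We use uplink-downlink duality in the following form [2], [3], [5], [6]. Put $\mathbf q^{(0)}=\mathbf 0$ and

$$q_l^{(i+1)}=\tau\beta_l\min_{\mathbf h_{ll}^\dagger\mathbf u=1}\Big\{\sum_j\theta_j\mathbf u^\dagger\mathbf W_{jl}\mathbf u+\sum_{m\ne l}q_m^{(i)}|\mathbf h_{ml}^\dagger\mathbf u|^2\Big\}.\tag{14}$$

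If $\tau$ is achievable and $\boldsymbol\theta>\mathbf 0$, then $\sum_ln_lq_l^{(i)}$ increases to $\varphi(\boldsymbol\theta)$.

Consider the class of functions

$$\psi(\boldsymbol\theta)=\min\Big\{\sum_j\theta_j\mathbf y^\dagger\mathbf A_j\mathbf y:\lambda(\mathbf y)=1\Big\},$$

where $\mathbf y$ ranges over a finite-dimensional complex space, $\mathbf A_j\succeq0$, and $\lambda$ is a nonzero linear functional. The class contains $0$ and is closed under nonnegative linear combinations.

Replacing the constraint by $\lambda(\mathbf y)=\xi$ multiplies $\psi$ by $|\xi|^2$. Suppose that each $q_m^{(i)}$ belongs to the class. Then (14) is a joint minimization over $\mathbf u$ and vectors $\mathbf y_m$, subject to $\mathbf h_{ll}^\dagger\mathbf u=1$ and the linear relations $\lambda_m(\mathbf y_m)=\mathbf h_{ml}^\dagger\mathbf u$. Hence $q_l^{(i+1)}$ belongs to the class. By induction, $\varphi$ is an increasing limit of members of the class.

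Fix such a $\psi$ and $\boldsymbol\theta>\mathbf 0$. Expand the quadratic around a minimizer. Discard the directions on which all $\mathbf A_j$ vanish, and choose a basis of the remaining feasible directions that is orthonormal for $\sum_j\theta_j\mathbf A_j$. For real $\mathbf v$ with $\omega<1$, this gives

$$\psi(\boldsymbol\theta+\mathbf v)=\psi(\boldsymbol\theta)+a(\mathbf v)-\mathbf b(\bar{\mathbf v})^\dagger\big(\mathbf I+\mathbf B(\mathbf v)\big)^{-1}\mathbf b(\mathbf v).\tag{15}$$

Here $a$, $\mathbf b$ and $\mathbf B$ are the blocks of $\sum_jv_j\mathbf A_j$, so they are linear in $\mathbf v$. The right side of (15) is holomorphic for complex $\mathbf v$ with $\omega<1$. The Cauchy-Schwarz inequality gives

$$|a|\le\omega\psi(\boldsymbol\theta),\qquad\|\mathbf b\|^2\le\omega^2\psi(\boldsymbol\theta),\qquad\|\mathbf B\|\le\omega .$$

Along a real direction, the second derivative of (15) is $-2\|\mathbf b\|^2$ and the third is $6\,\mathbf b^\dagger\mathbf B\mathbf b$. This proves (2) for $\psi$.

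For complex $\mathbf v$ with $\omega\le1/2$, (15) has modulus at most $2\psi(\boldsymbol\theta)$. By Vitali's theorem, $\varphi$ has a holomorphic extension satisfying

$$|\varphi(\boldsymbol\theta+\mathbf v)|\le2\varphi(\boldsymbol\theta)\qquad(\omega<1/2),\tag{16}$$

and the derivatives of the approximating functions converge. Hence (2) holds for $\varphi$.

Finally, put $u^2=-t\,\mathrm D^2\varphi[\mathbf v,\mathbf v]$ and $w=\|\mathbf v/\boldsymbol\theta\|_2\ge\omega$. Then

$$|\mathrm D^3F_t[\mathbf v,\mathbf v,\mathbf v]|\le3u^2w+2w^3\le2(u^2+w^2)^{3/2}=2\big(\mathrm D^2F_t[\mathbf v,\mathbf v]\big)^{3/2}.\qquad∎$$

### E. Proof of Theorem 5

Let $\lambda$ be the Newton decrement of $F_t$ on the simplex. We use two facts about standard self-concordant functions with $\lambda<1$ [20], [22]. A Newton step leaves a decrement of at most $(\lambda/(1-\lambda))^2$, and the minimizer lies within local distance $\lambda/(1-\lambda)$. Self-concordance also implies that, for $\lambda\le1/4$, a small error of local norm $e$ in the step adds $O(e)$ to the new decrement.

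On the simplex, $\varphi\le\alpha(\tau)$. Moreover, $\tilde\varphi/2\le\alpha(\tau)\le J\tilde\varphi$. Thus $t\varphi\le8J^2/\varepsilon$ throughout. In the coordinates $\mathbf v/\boldsymbol\theta$, (2) shows that

$$\mathbf I\preceq\nabla^2F_t\preceq(1+2t\varphi)\mathbf I.\tag{17}$$

*Errors.* As in Lemma 1, $\|\mathbf x-\mathbf x^*\|_\theta^2\le\sigma\varphi$. Each reported $\theta_jf_j$ therefore has error at most $3\sqrt\sigma\,\varphi$. By (16) and Cauchy's estimates, step 2 gives each $\theta_i\theta_j\partial_i\partial_j\varphi$ with error $O(\sigma^{1/4}\varphi)$. By (17), the error in a Newton step has local norm at most $(J/\varepsilon)^{O(1)}\sigma^{1/4}$. A large enough $C$ makes this smaller than any prescribed power of $\varepsilon/J$.

*Following the path.* At the uniform prices, $\lambda\le t\|\boldsymbol\theta\circ\nabla\varphi\|_2\le t\varphi\le0.1$. For $0\le\kappa\le1/(10\sqrt J)$,

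$$\nabla F_{(1+\kappa)t}=(1+\kappa)\nabla F_t+\kappa\,\mathbf 1/\boldsymbol\theta ,$$

and the Hessian increases with $t$. Step 1 thus raises the decrement from at most $0.1$ to at most $0.21$. An exact Newton step would bring it below $0.071$, so the inexact step brings it below $0.1$. The value $t_1$ is reached in $O(\sqrt J\log(J/\varepsilon))$ rounds.

*Recovering the design.* By quadratic convergence, the final rounds give $\lambda\le(1+16J^2/\varepsilon)^{-1/2}$. By (17), there is then a multiplier $\nu$ such that the exact optimal loads satisfy

$$|\theta_j(\nu-t_1f_j)-1|\le1\qquad\text{for all }j.$$

Hence $t_1f_j\le\nu$. Summing over $j$ gives $\nu\le t_1\varphi+2J$, and so

$$\max_jf_j\le\varphi+2J/t_1\le(1+\varepsilon/2)\alpha(\tau).$$

At the minimizer of $F_{t_1}$, every price is at least $1/(t_1\alpha(\tau)+J)$. The final prices are within a factor $2$ of these. For large $C$, the reported loads therefore differ from the exact ones by at most $\varepsilon\alpha(\tau)/2$. This proves the first claim.

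For the second claim, run Algorithm 2 with accuracy $\varepsilon/2$. If the target is unachievable or a returned load exceeds $1+\varepsilon/2$, then $\mathcal S<\tau$. Otherwise, scaling gives a feasible design of level at least $\tau/(1+\varepsilon/2)$. The bisection of Appendix C needs $O(\log(J/\varepsilon))$ such tests. ∎
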